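\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{{\rm O}}
\newcommand{\Cl}{{\cal C}}
\newcommand{\F}{{\cal F}}
\newcommand{\Ev}{{\cal E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Gg}{G_{\rm gr}}

\begin{document}

\title{A phase transition in the value of supervised pixels for Ising image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An image is drawn from the zero-field Ising ferromagnet on the square lattice, with known coupling $J$, and is observed through independent noise of known strength. The true values of a fraction $\rho$ of the pixels may then be requested adaptively. We study the largest gain in overlap per requested pixel, for an infinitely large image and $\rho\to0$. For Gaussian noise of any variance we prove that this quantity has a phase transition exactly at the critical coupling $J_c$. For $J<J_c$ it converges to the susceptibility of the pure Ising model. It grows as $[\ln(1/\rho)]^{7/8}$ at $J=J_c$ and as $\ln(1/\rho)$ for $J>J_c$, in both cases up to powers of $\ln\ln(1/\rho)$. The greedy strategy attains all three laws with the same accuracy. For binary noise the same upper bounds hold, and for sufficiently strong coupling both the optimal and the greedy gain per pixel have exact order $\ln(1/\rho)$. In contrast, random supervising and the strategy that is optimal in mean-field theory have a bounded gain per pixel at every coupling.
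\end{abstract}

\maketitle

\section{Introduction}

A standard way to express that a black-and-white image is smooth is to give it the Gibbs probability of an Ising ferromagnet \cite{geman,besag,nw}. A noisy observation acts on the spins as a random magnetic field, and the best restoration of a pixel is the sign of its magnetization in that field. In active restoration one may in addition request, at a cost, the true values of a few pixels. One then wants to know which pixels to supervise and how much is gained.

These questions were posed for Ising images by Xie, Deng, Deng and Allahverdyan \cite{xie}. They solved the mean-field model with binary noise. There the best strategy supervises pixels that disagree with the overall magnetization, and the gain is linear in a small supervised fraction $\rho$. On the square lattice they compared several strategies numerically and found that the mean-field one does well for smooth images. The optimal performance in two dimensions was left open, with emphasis on the critical regime.

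General theory does not settle the matter. The usual guarantees for greedy selection need a submodular objective \cite{kg05}, whereas the reduction of Bayesian risk is in general neither submodular nor tractable to optimize \cite{kg09}. The closest analytical work that we know concerns chains. Allahverdyan and Galstyan \cite{ag} argued, within an approximation for the maximum a posteriori estimate, that one should supervise frustrated domains, starting with the longest.

Here we determine the value of scarce supervising in two dimensions, over all adaptive strategies. For Gaussian noise, the optimal gain per supervised pixel behaves for $\rho\to0$ as \emph{the susceptibility of a field-free Ising sample of $\ln(1/\rho)$ spins}. In the paramagnetic phase this gives the exact limit, which does not depend on the noise level. At the critical point it gives $[\ln(1/\rho)]^{7/8}$, and in the ordered phase $\ln(1/\rho)$, both up to powers of $\ln\ln(1/\rho)$. The greedy strategy is optimal with the same accuracy. For the binary noise of \cite{xie} we prove the same upper bounds, and we show that the logarithm is attained at strong coupling. For such smooth images the mean-field strategy therefore loses an unbounded factor as $\rho\to0$.

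The mechanism is that of Griffiths' rare regions \cite{griffiths}. With a probability roughly exponentially small in its area, the noise makes a whole region ambiguous, and a single true pixel then informs on all of it. A small budget can be spent entirely on such regions, of area about $\ln(1/\rho)$. Most of the work lies in showing that no adaptive strategy does better.

We use disagreement clusters of two replicas \cite{vdb,cmr,ahp} and the correlation inequality of Ding, Song and Sun \cite{dss}. Disagreement clusters underlie the proofs of exponential decay for the planar model in an independent Gaussian field \cite{dx,ahp}. Huang and Xia \cite{hx} recently applied them to the posterior of the critical model under Gaussian noise. These works do not treat supervising.

Section \ref{form} defines the problem and states the results. Section \ref{upper} bounds the gain of an arbitrary strategy, and section \ref{lower} shows what the greedy strategy achieves. These two sections can be read independently. Section \ref{sum} summarizes. The Appendix proves a tail estimate for disagreement clusters.

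\section{Formulation of the problem and results}
\label{form}

\subsection{Restoration without supervising}

The pixels form an $L\times L$ square lattice with periodic boundary conditions, and $N=L^2$. The hidden image $X\in\{\pm1\}^N$ has probability proportional to $\exp(J\sum_{\{i,j\}}x_ix_j)$, where the sum is over nearest neighbours and $J>0$. Given $X$, the pixels are observed independently. An observation $Y_i$ matters only through the field $H_i=\frac12\ln[p(Y_i|+1)/p(Y_i|-1)]$. We consider two kinds of noise.

\emph{Binary noise} \cite{xie}: $Y_i=-X_i$ with probability $\epsilon\in(0,1/2)$, and $Y_i=X_i$ otherwise. Then $H_i=hY_i$ with $h=\frac12\ln\frac{1-\epsilon}{\epsilon}$.

\emph{Gaussian noise} \cite{nw}: $Y_i-X_i$ is a centered Gaussian of variance $v>0$, and $H_i=Y_i/v$. We also allow each observation to be lost independently with probability $q\in[0,1)$, in which case $H_i=0$. The usual Gaussian channel has $q=0$.

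In both cases there is a constant $\theta>0$ such that
\begin{equation}
\E[\,{\rm sign}\,H_i\,|\,X]=\theta X_i ,
\label{theta}
\end{equation}
with ${\rm sign}\,0=0$. All parameters are assumed known. The posterior is
\begin{equation}
P(x|H)\propto\exp\Big(J\sum_{\{i,j\}}x_ix_j+\sum_iH_ix_i\Big),
\label{post}
\end{equation}
and the largest average overlap of an estimate with $X$ is $\O_0=\frac1N\sum_i\E\big|\E[X_i|H]\big|$.

\subsection{Restoration with supervising}

A strategy requests the true values of distinct pixels $i_1,\dots,i_K$, one after another. Each choice, and the decision to stop, may depend on $H$, on an independent random seed, and on the previous answers. Let $\F_k$ be the information available after $k$ answers. The law of $X$ given $\F_k$ is (\ref{post}) with the supervised spins pinned to their true values. The best final overlap is
\begin{equation}
\O=\frac1N\sum_i\E\big|\E[X_i|\F_K]\big| .
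\label{overlap}
\end{equation}
We call $\O-\O_0$ the gain of the strategy, and define the optimal gain
\begin{equation}
G(\rho)=\limsup_{L\to\infty}\ \sup\{\O-\O_0:\ \E K\le\rho N\}.
\end{equation}
Ref.~\cite{xie} counts only the non-supervised pixels. For $K=\rho N$ that overlap equals $(\O-\rho)/(1-\rho)$, so the two conventions rank strategies in the same way.

Let $\langle\cdot\rangle$ denote the current posterior. The expected one-step gain from supervising $j$ is
\begin{equation}
\Gamma(j)=\sum_i\Big(\big\langle\,|\langle X_i|X_j\rangle|\,\big\rangle-|\langle X_i\rangle|\Big).
\label{onestep}
\end{equation}
The \emph{greedy strategy} makes $\lfloor\rho N\rfloor$ requests, each at a maximizer of $\Gamma$. Let $\Gg(\rho)$ be the lower limit of its gain as $L\to\infty$. Clearly $\Gg\le G$.

\subsection{Known facts about the Ising model}

Distances on the lattice are in the maximum norm. We write $Q_r(i)$ for the box of sites within distance $r$ of $i$, and $Q_r=Q_r(0)$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend on $J$ and on the noise. We freely use the Markov property and the FKG and Griffiths inequalities \cite{fv}.

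Let $J_c=\frac12\ln(1+\sqrt2)$, and let $S(i)=\langle\sigma_0\sigma_i\rangle$ be the two-point function of the zero-field model on $\mathbb Z^2$. Define the susceptibility and its analogue in a zero-field box with free boundary:
\begin{equation}
\chi=\sum_{i\in\mathbb Z^2}S(i),\qquad
\chi_n=\max_{j\in Q_n}\sum_{i\in Q_n}\langle\sigma_i\sigma_j\rangle^{\rm free}_{Q_n}.
\end{equation}
Then
\begin{equation}
\chi_n\to\chi<\infty\quad(J<J_c),\qquad \chi_n\ge cn^{7/4}\quad(J=J_c),\qquad \chi_n\ge cn^2\quad(J>J_c).
\label{chin}
\end{equation}
The first relation follows from \cite{abf} and monotone convergence, and the second from Theorem 1.1 of \cite{chi}. The third holds because, with probability tending to one, the free random-cluster model in $Q_n$ has a cluster of positive density \cite{cm}. At $J=J_c$ we also have \cite{mw,chi}
\begin{equation}
S(i)\le C(1+|i|)^{-1/4},\qquad \lim_{r\to\infty}\langle\sigma_0\rangle^+_{Q_r,0}=0 .
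\label{crit}
\end{equation}
Here $\langle\cdot\rangle^\pm_{Q,g}$ refers to the field $g$ in $Q$ and to spins $\pm1$ outside $Q$.

Theorem 1.1 and Corollary 1.3 of \cite{dss}, combined with Griffiths' inequality, give
\begin{equation}
\langle\sigma_0\rangle^+_{Q_r,g}-\langle\sigma_0\rangle^-_{Q_r,g}\le2\langle\sigma_0\rangle^+_{Q_r,0},
\qquad \Cov(\sigma_i,\sigma_j)\le S(i-j).
\label{dss}
\end{equation}
Both hold for arbitrary fields $g_i\in[-\infty,\infty]$, so pinned spins are allowed. The covariance may be taken in any box with any fixed boundary spins.

Finally, in a uniform field $h>0$ \cite{ss,ott},
\begin{equation}
\langle\sigma_0\rangle^+_{Q_r,h}-\langle\sigma_0\rangle^-_{Q_r,h}\le Ce^{-cr}.
\label{weak}
\end{equation}

\subsection{Results}

Put $\lambda=\ln(1/\rho)$. The inequalities in Theorems \ref{gauss} and \ref{binary} hold for all sufficiently small $\rho$.

\begin{theorem}[Gaussian noise]
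\label{gauss}
For any $v>0$ and $q\in[0,1)$,
\begin{align}
&\lim_{\rho\to0}\frac{\Gg(\rho)}{\rho}=\lim_{\rho\to0}\frac{G(\rho)}{\rho}=\chi &&\text{for } J<J_c,\label{t1}\\
&c\Big(\frac{\lambda}{\ln\lambda}\Big)^{7/8}\le\frac{\Gg(\rho)}{\rho}\le\frac{G(\rho)}{\rho}\le C(\lambda\ln\lambda)^{7/8} &&\text{for } J=J_c,\label{t2}\\
&c\,\frac{\lambda}{\ln\lambda}\le\frac{\Gg(\rho)}{\rho}\le\frac{G(\rho)}{\rho}\le C\lambda &&\text{for } J>J_c.\label{t3}
\end{align}
If $q>0$, then $\lambda/\ln\lambda$ can be replaced by $\lambda$ in both lower bounds.
\end{theorem}

\begin{theorem}[Binary noise]
\label{binary}
Let $\epsilon\in(0,1/2)$. For $J<J_c$ we have $c\rho\le\Gg(\rho)\le G(\rho)\le\chi\rho$. The upper bound in (\ref{t2}) holds at $J=J_c$, and that in (\ref{t3}) holds for every $J$. There is an absolute constant $B_0$ such that
\begin{equation}
c\lambda\le\frac{\Gg(\rho)}{\rho}\le\frac{G(\rho)}{\rho}\le C\lambda\qquad\text{for } J\ge B_0(1+h).
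\label{t4}
\end{equation}
\end{theorem}

\begin{theorem}[Random choice among many candidates]
\label{random}
Take either noise and any $J>0$. Suppose that a strategy forms a set of candidate pixels from $H$ alone, and supervises at most $\rho N$ of them, chosen uniformly at random. If there are at least $\delta N$ candidates with probability tending to one, then the gain is at most $C\rho/\delta+o(1)$ as $L\to\infty$. The constant $C$ depends only on the noise.
\end{theorem}

Theorem \ref{random} covers completely random supervising, with $\delta=1$. It covers the mean-field (global) strategy of \cite{xie} with $\delta=\epsilon/2$, since with high probability each sign occurs at least $\epsilon N/2$ times in $Y$. It also covers the local strategy of \cite{xie} whenever the Bayesian estimate differs from $Y$ on a positive fraction of pixels.

\section{Limits on an arbitrary strategy}
\label{upper}

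This section applies to both kinds of noise.

\subsection{Two replicas}

Let $\sigma,\sigma'$ be independent samples of one Ising measure with coupling $J$, arbitrary fields and possibly pinned spins. Let $D=\{i:\sigma_i\ne\sigma'_i\}$. Open each bond $\{i,j\}\subset D$ with $\sigma_i=\sigma_j$ independently with probability $1-e^{-4J}$. Let $\Cl_i$ be the open cluster of $i$, with $\Cl_i=\emptyset$ for $i\notin D$ \cite{cmr,ahp}.

Fix $D$ and the common spins outside $D$. Since $\sigma+\sigma'=0$ on $D$, the fields in $D$ and the bonds leaving $D$ drop out of the joint weight. Thus $\sigma|_D$ is a zero-field Ising model with coupling $2J$, and the open bonds are its random-cluster representation. Hence, \emph{given $D$, the spins outside $D$ and the open bonds, the signs of $\sigma$ on the clusters are independent fair coins}. In particular,
\begin{equation}
\Cov(\sigma_i,\sigma_j)=\tfrac12\E[(\sigma_i-\sigma_i')(\sigma_j-\sigma_j')]=2\P(j\in\Cl_i).
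\label{cov}
\end{equation}

We apply this construction to the true image $X$ and a second sample $X'$ of (\ref{post}), which given $H$ is independent of $X$ and of the seed.

\begin{lemma}
\label{hit}
For any strategy, with $I=\{i_1,\dots,i_K\}$, and any pixel $i$,
\begin{equation}
\E\big|\E[X_i|\F_K]\big|-\E\big|\E[X_i|H]\big|\le2\,\P(\Cl_i\cap I\ne\emptyset).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_i={\rm sign}\,\E[X_i|\F_K]$. By conditional independence, $\E[\xi_iX'_i]=\E[\xi_i\E[X_i|H]]\le\E|\E[X_i|H]|$. So the left side is at most $\E[\xi_i(X_i-X'_i)]$.

Condition on $H$, the seed, $D$, the spins outside $D$ and the open bonds. Whether a given sequence of requests and answers occurs depends only on the signs of the clusters containing the requested pixels. Given this sequence, all other signs are therefore still fair. Hence $\xi_i(X_i-X_i')$ has conditional mean zero unless $\Cl_i$ meets $I$, and it never exceeds $2$.
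\end{proof}

\begin{lemma}
\label{tail}
For the pair $(X,X')$, averaged over $H$, we have $\P(|\Cl_i|>n)\le C_1e^{-c_1n}$, where $c_1,C_1>0$ depend only on $\theta$. The same holds if the prior is the Ising measure in a box with arbitrary fixed and known boundary spins.
\end{lemma}

The proof is given in the Appendix.

\subsection{Random supervising has a bounded value}

The number of pixels whose cluster meets $I$ is at most $\sum_{j\in I}|\Cl_j|$. In the setting of Theorem \ref{random}, the set $I$ is independent of the clusters given $H$. Also $\P(j\in I|H)\le\rho/\delta$ outside an event of vanishing probability. By Lemmas \ref{hit} and \ref{tail} the gain is at most
\begin{equation}
\frac{2\rho}{\delta}\max_j\E|\Cl_j|+o(1)\le\frac{C\rho}{\delta}+o(1).
\end{equation}
This proves Theorem \ref{random}.

\subsection{Active supervising at arbitrary coupling}

The clusters of size at most $n$ that meet $I$ cover at most $nK$ pixels. Lemmas \ref{hit} and \ref{tail} therefore give $G(\rho)\le2n\rho+2C_1e^{-c_1n}$. With $n=\lceil\lambda/c_1\rceil$ we obtain
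\begin{equation}
G(\rho)\le C\rho\ln(1/\rho)\qquad(\rho\le1/2),
\end{equation}
where $C$ does not depend on $J$. This is the upper bound in (\ref{t3}) and (\ref{t4}).

\subsection{The paramagnetic phase}

Finer bounds come from following the requests one at a time. Fix $R$, take $L$ large, and fix a pixel $i$. For estimating this pixel only, let us also reveal $X$ outside $Q_R(i)$. Denote the enlarged information by $\F^i_k$, and put $M_k=\E[X_i|\F_k^i]$.

Jensen's inequality gives $\E|\E[X_i|\F_K]|\le\E|M_K|$. Lemma \ref{hit}, applied to the strategy that requests everything outside $Q_R(i)$, and Lemma \ref{tail} give $\E|M_0|\le\E|\E[X_i|H]|+2C_1e^{-c_1R}$. An answer takes only two values, so a direct computation shows that
\begin{equation}
\E\big[\,|M_k-M_{k-1}|\ \big|\,\F^i_{k-1}\big]=\Cov(X_i,X_{i_k}|\F^i_{k-1})=:D_k(i).
\end{equation}
The covariance is nonnegative by (\ref{cov}). By (\ref{dss}),
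\begin{equation}
D_k(i)\le S(i-i_k)\,{\bf 1}\{i_k\in Q_R(i)\}.
\label{Dk}
\end{equation}
Let $T_i\le K$ be a random integer such that $\{k\le T_i\}\in\F_{k-1}$ for every $k\ge1$. Since $|M_K|-|M_{T_i}|\le{\bf 1}\{T_i<K\}$, summing over $i$ yields
\begin{equation}
\O-\O_0\le2C_1e^{-c_1R}+\frac1N\sum_i\P(T_i<K)+\frac1N\,\E\sum_{k=1}^K\ \sum_{i:\,k\le T_i}D_k(i).
\label{master}
\end{equation}
For $J<J_c$ take $T_i=K$. The inner sum is at most $\chi$ by (\ref{Dk}). Letting first $L$ and then $R$ tend to infinity, we find
\begin{equation}
G(\rho)\le\chi\rho\qquad\text{for all }\rho .
\label{para}
\end{equation}

\subsection{The critical point}

Now let $J=J_c$, where $S$ is not summable. We shall show that the influence of a request is essentially confined to a set of order $\lambda\ln\lambda$ pixels, and use (\ref{Dk}) only there.

\subsubsection{Typical observations screen the influence}

Let $\mu^\tau$ be the Ising measure in $Q_{2\ell}(u)$ with field $H$ and boundary spins $\tau$. Draw independent samples from $\mu^\tau$ and $\mu^{\tau'}$, and open bonds as above. Let $p_u(\tau,\tau')$ be the probability that an open path joins $u$ to the outermost layer of $Q_\ell(u)$. Put $a=c_1/3$, and call $u$ \emph{bad} if $\max_{\tau,\tau'}p_u(\tau,\tau')>e^{-a\ell}$. This is a property of $H$ in $Q_{2\ell}(u)$.

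\begin{lemma}
\label{screen}
At $J=J_c$ and for large $\ell$, the probability that $u$ is bad, given $X$ and $H$ outside $Q_{2\ell}(u)$, is at most $e^{-a\ell}$.
\end{lemma}

\begin{proof}
Let $\tau_0$ be the true boundary spins. For a configuration $\zeta$ on the $8\ell$ sites of the outermost layer of $Q_\ell(u)$, put $\psi(\zeta)=\ln[\mu^\tau(\zeta)/\mu^{\tau_0}(\zeta)]$. Flipping one spin $\zeta_j$ changes $\psi$ by the difference between the log-odds of $\sigma_j$ under the two measures, conditioned on the rest of the layer.

This difference does not depend on $H_j$, so we may set $H_j=0$. Both conditional means of $\sigma_j$ then lie in $[-\tanh4J,\tanh4J]$. By FKG, both also lie between the means obtained with minus and with plus spins outside $Q_\ell(j)$. By (\ref{dss}) they differ by at most $2\langle\sigma_0\rangle^+_{Q_\ell,0}$, which tends to zero by (\ref{crit}). Thus a flip changes $\psi$ by $o(1)$, uniformly in $H,\tau,\tau_0,\zeta$.

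Both measures are normalized, so $\min\psi\le0\le\max\psi$, and hence $|\psi|\le o(\ell)$. By the Markov property, the same bound holds for the logarithm of the ratio of the marginals on all of $Q_\ell(u)$. Therefore
\begin{equation}
\max_{\tau,\tau'}p_u(\tau,\tau')\le e^{o(\ell)}\,p_u(\tau_0,\tau_0).
\end{equation}
Given the outside, $\mu^{\tau_0}$ is the true posterior in the box. Lemma \ref{tail} thus bounds the conditional mean of $p_u(\tau_0,\tau_0)$ by $C_1e^{-3a\ell}$. Markov's inequality finishes the proof.
\end{proof}

\subsubsection{Large unscreened regions are rare}

With a large constant $B$, set
\begin{equation}
\ell=\lceil B\ln\lambda\rceil,\qquad V=B\lambda\ell,\qquad R=\lceil\lambda^2\rceil .
\end{equation}
For small $\rho$ we have $R>V+2\ell+1$. Cut the lattice by horizontal and vertical lines into blocks with sides between $\ell$ and $2\ell$. Call a block bad if it contains a bad site.

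Any $n$ blocks include at least $n/C$ whose $2\ell$-neighbourhoods are disjoint. By Lemma \ref{screen} and successive conditioning, all $n$ are bad with probability at most $(4\ell^2e^{-a\ell})^{n/C}$. There are at most $C^n$ ways to choose a connected family of $n$ blocks containing a given pixel, together with a subfamily. Hence, for large $\ell$,
\begin{equation}
\P(i\text{ lies in a connected family of $n$ blocks, at least half of them bad})\le e^{-c\ell n}.
\label{animal}
\end{equation}

Call a block \emph{defective at step $k$} if it is bad or lies within distance $2\ell$ of one of $i_1,\dots,i_k$. Let $U_k(i)$ be the nearest-neighbour component of $i$ in the union of these blocks, and let it be empty if $i$ is not in the union. It grows with $k$. It is determined by $\F_{k-1}$, because $i_k$ is. We can therefore use in (\ref{master})
\begin{equation}
T_i=\#\{1\le k\le K:\ |U_k(i)|\le V\}.
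\end{equation}

If $T_i<K$, then $U_K(i)$ consists of at least $V/(4\ell^2)$ blocks. Either at least half of them are bad, or at least half are near a request. A request is near at most $36$ blocks, so the components of the second kind cover at most $C\ell^2K$ pixels in total. Using (\ref{animal}) for the first kind, we get for large $B$
\begin{equation}
\frac1N\sum_i\P(T_i<K)\le C\ell^2\rho+2e^{-cB\lambda/4}\le C\ell^2\rho .
\label{crowd}
\end{equation}

\subsubsection{The influence of one request}

Fix $k$ and consider the pixels $i$ with $k\le T_i$. Those with $i_k\in U_k(i)$ all lie in the single set $U_k(i_k)$, which then has at most $V$ elements. By (\ref{Dk}) and (\ref{crit}), their contribution to $\sum_iD_k(i)$ is at most
\begin{equation}
\max_{|U|\le V}\ \sum_{i\in U}C(1+|i|)^{-1/4}\le CV^{7/8}.
\end{equation}

Now suppose that $i_k\notin U_k(i)$. Any path from $i$ to $i_k$ contains a site $u$ of a non-defective block, with $u=i$ or $u$ adjacent to $U_k(i)$. There are at most $4V+1$ such sites. None of them is bad. For each of them, $Q_{2\ell}(u)$ lies in $Q_R(i)$ and contains none of $i_1,\dots,i_k$.

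Apply (\ref{cov}) to two fresh samples of the posterior given $\F^i_{k-1}$. An open path from $i$ to $i_k$ joins one of these sites $u$ to the outermost layer of $Q_\ell(u)$. Conditioning on both samples outside $Q_{2\ell}(u)$ shows that this has probability at most $e^{-a\ell}$ for each $u$. Hence $D_k(i)\le2(4V+1)e^{-a\ell}$. At most $(2R+1)^2$ pixels have $D_k(i)\ne0$, so these pixels together contribute at most $C\lambda^{6-aB}$. This is below $1$ for large $B$ and small $\rho$.

Inserting both contributions and (\ref{crowd}) into (\ref{master}), we obtain
\begin{equation}
G(\rho)\le2C_1e^{-c_1\lambda^2}+C\rho\,(\ell^2+V^{7/8})\le C\rho\,(\lambda\ln\lambda)^{7/8}.
\end{equation}
All upper bounds in Theorems \ref{gauss} and \ref{binary} are now proved.

\section{Greedy supervising}
\label{lower}

\subsection{Rare ambiguous regions}

Every term of (\ref{onestep}) is nonnegative by Jensen's inequality. Also $|\langle X_i|X_j\rangle|\ge X_j\langle X_i|X_j\rangle$. Hence, for any set $W$,
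\begin{equation}
\Gamma(j)\ge\sum_{i\in W}\big(\langle X_iX_j\rangle-|\langle X_i\rangle|\big).
\label{local}
\end{equation}
For binary noise, taking $W=\{j\}$ gives $\Gamma(j)\ge1-\tanh(4J+h)$ at every non-supervised pixel. This proves $\Gg(\rho)\ge c\rho$ in Theorem \ref{binary}. The other lower bounds rest on the following observation.

\begin{lemma}
\label{pattern}
Let $\Lambda$ be a square and ${\cal P}$ a set of fields on $\Lambda$, with $\P(H|_\Lambda\in{\cal P}\,|X)\ge\pi$ for every $X$. Suppose that $\max_{j\in\Lambda}\Gamma(j)\ge g$ whenever $H|_\Lambda\in{\cal P}$ and no pixel of $\Lambda$ has been supervised. Then $\Gg(\rho)\ge g\rho$ for $\rho<\pi/|\Lambda|$.
\end{lemma}

\begin{proof}
Place $(1-o(1))N/|\Lambda|$ disjoint translates of $\Lambda$ in the lattice. Given $X$, their fields are independent. With probability tending to one, more than $\rho N$ of them therefore show a field in ${\cal P}$. On this event, which depends only on $H$, one of them is still free of requests at every step, so the greedy choice has $\Gamma\ge g$. Finally, $N(\O-\O_0)$ is the expected sum of the nonnegative one-step gains.
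\end{proof}

The greedy strategy need not know ${\cal P}$. It is enough that valuable requests exist.

\subsection{Gaussian noise}

Gaussian noise can isolate a box and leave it almost without field. Take $\Lambda=Q_{n+1}$. For $i\in Q_n$ let $d_i$ be the number of its neighbours outside $Q_n$. Let ${\cal P}$ consist of the fields with
\begin{equation}
H_i\ge4J+3\ln n\quad(i\in\Lambda\setminus Q_n),\qquad |H_i+Jd_i|\le n^{-7}\quad(i\in Q_n).
\label{gp}
\end{equation}
Given all other spins, a spin of the frame $\Lambda\setminus Q_n$ is negative with probability at most $n^{-6}$. If the whole frame is positive, the law in $Q_n$ is the free Ising measure with the fields $H_i+Jd_i$. Whatever is observed or supervised outside $\Lambda$, the posterior in $Q_n$ is thus within total variation distance $Cn^{-5}$ of the free zero-field measure. Eq.~(\ref{local}) with $W=Q_n$ gives
\begin{equation}
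\max_{j\in\Lambda}\Gamma(j)\ge\chi_n-Cn^{-3}.
\end{equation}

Given any $X$, each of the $8n+8$ conditions on the frame has probability at least $e^{-C\ln^2n}$. Each condition in $Q_n$ has probability at least $cn^{-7}$, and at least $q$ if $d_i=0$. Hence we can take $\pi=e^{-Cn^2\ln n}$ in general, and $\pi=e^{-Cn^2}$ if $q>0$. For small $\rho$, Lemma \ref{pattern} yields
\begin{equation}
\frac{\Gg(\rho)}{\rho}\ge\chi_n-Cn^{-3},\qquad
n=\big\lfloor c\sqrt{\lambda/\ln\lambda}\,\big\rfloor\ \ (q=0),\qquad n=\big\lfloor c\sqrt\lambda\,\big\rfloor\ \ (q>0).
\end{equation}
Together with (\ref{chin}) and the bounds of section \ref{upper}, this proves Theorem \ref{gauss}.

\subsection{Binary noise}

Binary fields cannot be small. Instead we use a checkerboard field, which favours neither phase, and surround it by positive fields. We then reverse a sparse set of fields until a large negative droplet has a probability of order one. A similar competition between a weak field and the boundary appears in \cite{ss}. Throughout this subsection $J\ge B_0(1+h)$, with $B_0$ a large absolute constant.

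\subsubsection{A family of observations}

Let $d$ be a large even integer, $w=\lfloor2.2Jd/h\rfloor$ and $m=wd$. Then
\begin{equation}
2.18\,Jm\le hw^2\le2.2\,Jm .
\label{w}
\end{equation}
Let $W$ be an $m\times m$ square. Let $W'$ and $\Lambda$ be the sets of sites within distance $3m$ and $6m$ of $W$, respectively. Let $\kappa_i=\pm h$ be a checkerboard field on $\mathbb Z^2$.

Divide $W$ into $w^2$ cells of side $d$, and mark in each cell one site with $\kappa_i=h$. Call these sites $z_1,\dots,z_{w^2}$. For $0\le s\le w^2$, let $H^{(s)}$ equal $h$ on $\Lambda\setminus W'$ and $\kappa$ on $W'$, except that it equals $-h$ at $z_1,\dots,z_s$. Let $\P_s$, $\E_s$ and $Z_s$ be the Gibbs measure, expectation and partition function in $\Lambda$, with field $H^{(s)}$ and plus boundary spins. Passing from $s$ to $s+1$ changes any probability by a factor of at most $e^{4h}$.

\subsubsection{Peierls estimates}

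A \emph{droplet} is a finite connected set $A\subset\mathbb Z^2$ with connected complement. Let $\partial A$ be the set of bonds leaving $A$. At most $b3^b$ droplets with $|\partial A|=b$ contain a given site. Let $\Ev^-_A$ be the event that all inner ends of $\partial A$ are negative and all outer ends are positive. Define $\Ev^+_A$ with the signs reversed. Filling the holes of a finite connected component of negative spins gives a droplet $A$ for which $\Ev^-_A$ occurs, and likewise for positive spins.

Let $z_s(A)$ be the number of sites $z_1,\dots,z_s$ in $A$. We claim that, even conditionally on the spins outside $A$,
\begin{equation}
\P_s(\Ev^-_A)\le e^{-2(J-h)|\partial A|+4hz_s(A)}\quad(A\subset\Lambda),\qquad
\P_s(\Ev^+_A)\le e^{-2(J-h)|\partial A|}\quad(A\subset W').
\label{peierls}
\end{equation}
The argument is Dobrushin's shift \cite{dob}. Let $Z^\pm(U)$ be the partition function in $U$ with field $\kappa$, boundary spins $\pm1$ and bond weights $e^{J(\sigma_i\sigma_j-1)}$. Let $A^\circ$ be $A$ without the inner ends of $\partial A$, and let ${\bf e}$ be a unit lattice vector. A shift by ${\bf e}$ reverses $\kappa$, and $A^\circ+{\bf e}\subset A$. Hence
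\begin{equation}
Z^-(A^\circ)=Z^+(A^\circ+{\bf e})\le e^{h|\partial A|}Z^+(A).
\end{equation}
In the field $\kappa$, with plus spins outside $A$, all inner ends are therefore negative with probability at most
\begin{equation}
e^{-2J|\partial A|+h|\partial A|}\,Z^-(A^\circ)/Z^+(A)\le e^{-2(J-h)|\partial A|}.
\end{equation}
This event is decreasing and $H^{(0)}\ge\kappa$, so the bound holds in the field $H^{(0)}$. Each reversed field in $A$ costs a factor of at most $e^{4h}$, which proves the first claim. The second follows in the same way with signs reversed, since $H^{(s)}\le\kappa$ on $W'$.

Put $\alpha=|A\cap W|/m^2$, and call $A$ \emph{large} if $\alpha\ge0.8$ and $|\partial A|\le5m$. A large droplet lies in $W'$. A cell that meets $A$ without being contained in it contains a bond of $\partial A$. With (\ref{w}) this gives
\begin{equation}
4hz_s(A)\le8.8\,Jm\alpha+4h|\partial A|.
\end{equation}
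If $\alpha<0.8$, the isoperimetric inequality $|\partial A|\ge4m\sqrt\alpha$ bounds the first term by $1.97J|\partial A|$. If $|\partial A|>5m$, this term is at most $1.76J|\partial A|$. So every droplet that is not large satisfies $\P_s(\Ev^-_A)\le e^{-(0.03J-6h)|\partial A|}$. Define
\begin{equation}
p=\frac{e^{-4h}}{400},\qquad \eta=\sum_{b\ge4}b\,3^be^{-(0.03J-6h)b},
\end{equation}
and choose $B_0$ so large that $\eta\le p/20$.

Let $\Ev$ be the event that $\Ev_A^-$ occurs for some large $A$. For all $s$ and all $i\in W$,
\begin{equation}
\P_s(\sigma_i=-1,\ \Ev^c)\le\eta,\qquad
\P_s(\sigma_i=1,\ \Ev^-_A\text{ occurs for some large }A\ni i)\le\eta .
\label{two}
\end{equation}
The first bound is a sum over the droplets containing $i$ that are not large. For the second, the filled positive component of $i$ lies inside $A\subset W'$, so the second part of (\ref{peierls}) applies.

\subsubsection{One of the observations is ambiguous}

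We show that for some $s$
\begin{equation}
p\le\P_s(\Ev)\le1/400 .
\label{tie}
\end{equation}
For $s=0$ the term $z_s(A)$ is absent from (\ref{peierls}). Hence $\sum_{A\ni i}\P_0(\Ev_A^-)\le\eta$ for every $i$, and in particular $\P_0(\sigma_i=-1)\le\eta$. Averaging over $i\in W$ gives $\P_0(\Ev)\le\eta/0.8<p$. It therefore suffices to find an $s$ with $\P_s(\Ev)\ge p$, since the first such $s$ has $\P_s(\Ev)\le e^{4h}p=1/400$.

Suppose that there is none. Then (\ref{two}) gives $\P_s(\sigma_{z_{s+1}}=-1)\le2p$ for all $s<w^2$. Using $e^{4h}-1\le4he^{4h}$, we find
\begin{equation}
Z_{s+1}/Z_s\le e^{-2h}\big[1+2p(e^{4h}-1)\big]\le e^{-1.98h}.
\label{zup}
\end{equation}

For an opposite bound, reflect the configuration in $W$ about the vertical axis of $W$ and reverse its sign. Since $m$ is even, this preserves the energy inside $W$ in the field $\kappa$. Hence $\P_0(\Ev_W^-)$ equals $e^{-8Jm}$ times the probability that both ends of all bonds of $\partial W$ are positive. By FKG, the latter is at least $(1-\eta)^{8m}\ge e^{-m}$. Given $\Ev^-_W$, each spin of $W$ is positive with probability at most $\eta$, by (\ref{peierls}). Jensen's inequality now gives
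\begin{equation}
Z_{w^2}/Z_0=\E_0\exp\Big(-2h\sum_{s=1}^{w^2}\sigma_{z_s}\Big)\ge e^{-(8J+1)m}\,e^{1.98hw^2}.
\label{zdown}
\end{equation}
Eqs.~(\ref{zup}) and (\ref{zdown}) imply $3.96hw^2\le(8J+1)m$. By (\ref{w}) this means $8.6J\le8J+1$, which is false for $B_0\ge2$. Thus (\ref{tie}) holds for some $s$, which we fix.

\subsubsection{The gain from one request}

By (\ref{two}) and (\ref{tie}), $\E_s\sigma_i>0$ throughout $W$. Let $f$ be the fraction of negative spins in $W$. Under $\P_s$, the right side of (\ref{local}) averaged over $j\in W$ equals
\begin{equation}
m^2\,\E_s\big[(1-2f)^2-(1-2f)\big]=2m^2\,\E_s[f(2f-1)].
\label{avg}
\end{equation}
On $\Ev^c$ we use $f(2f-1)\ge-f$. On $\Ev$ we use $f(2f-1)\ge0.48-3\max(0.8-f,0)$. By (\ref{two}), both $\E_s[f;\Ev^c]$ and $\E_s[\max(0.8-f,0);\Ev]$ are at most $\eta$. So (\ref{avg}) is at least $2m^2(0.48p-4\eta)\ge0.56\,pm^2$.

It remains to remove the plus boundary condition. If $H|_\Lambda=H^{(s)}$ and $\Lambda$ contains no supervised pixel, the posterior in $\Lambda$ is a mixture of Gibbs measures with various boundary spins. Couple each of them monotonically with $\P_s$. For every site $u$ at distance $5m$ from $W$, the box $Q_m(u)$ lies in $\Lambda$ and carries the uniform field $h$. By FKG and (\ref{weak}), the two samples agree at all these sites except with probability $Cme^{-cm}$. By the Markov property, the two laws in $W$ are then within the same total variation distance.

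For large $d$ we conclude that $\max_{j\in W}\Gamma(j)\ge pm^2/2$. The field $H^{(s)}$ has probability at least $\epsilon^{|\Lambda|}$ given any $X$, and $|\Lambda|=169m^2$. Take the largest even $d$ with $\epsilon^{|\Lambda|}/|\Lambda|>\rho$. The ratio of consecutive values of $m$ tends to one, so $m^2\ge c\lambda$. Lemma \ref{pattern} gives $\Gg(\rho)\ge c\rho\lambda$, which completes the proof of Theorem \ref{binary}.

\section{Summary}
\label{sum}

We have determined how much a small number of true pixels can improve the restoration of a square-lattice Ising image. For Gaussian noise, the optimal gain per pixel stays bounded as $\rho\to0$ exactly when the prior is paramagnetic, and then it tends to the susceptibility. At the critical point it grows with the power $7/8$ of $\ln(1/\rho)$, and in the ordered phase with the power $1$, up to iterated logarithms. Greedy supervising attains these laws, although no submodularity is used. For binary noise the gain per pixel is bounded in the paramagnetic phase and logarithmic at strong coupling. The divergence comes from rare ambiguous regions, which a random choice among a positive fraction of the pixels almost always misses.

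The lower bounds need very small $\rho$ and very large images. They do not conflict with the simulations of \cite{xie}, made at $N=6400$ and $\rho\ge0.05$. We have also not addressed the cost of computing the greedy choice.

Two gaps remain. The upper and lower bounds differ by powers of $\ln\ln(1/\rho)$ at $J_c$, and also in the ordered phase when $q=0$. For binary noise we have not located the transition within $J_c\le J\le B_0(1+h)$. The checkerboard field maps the ferromagnet onto an antiferromagnet in the uniform field $h$, which suggests the critical line of that model as the threshold. We have no proof of this.

\appendix

\section*{Appendix: The size of disagreement clusters}

We prove Lemma \ref{tail}. Both replicas must fit the same observation, so a cluster is unlikely to fill much of any fixed set. On the other hand, a large connected planar set fills much of one of a small number of thin tubes. The first step compares the posterior with a linear estimate, as in \cite{em}. The second is an elementary instance of the principle that a curve of finite length is nearly straight at most scales \cite{jones}. The length of disagreement paths is also weighed against the field in \cite{dx,ahp}.

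\subsection{A cluster cannot fill a fixed set}

Put $\phi_j=\theta^{-1}{\rm sign}\,H_j$. By (\ref{theta}), given $X$ these variables are independent, have means $X_j$, and lie in $[-1/\theta,1/\theta]$. For a fixed set $A$ and real $t$, Hoeffding's lemma gives
\begin{equation}
\E\exp\Big[t\sum_{j\in A}(X_j-\phi_j)\Big]\le e^{t^2|A|/(2\theta^2)}.
\end{equation}
The pair $(X',H)$ has the same law as $(X,H)$, so this also holds for $X'$. The fair signs of the clusters and the Cauchy--Schwarz inequality yield
\begin{equation}
\E\prod_{\Cl}\cosh(2t|\Cl\cap A|)=\E\exp\Big[t\sum_{j\in A}(X_j-X'_j)\Big]\le e^{2t^2|A|/\theta^2},
\end{equation}
where the product is over all clusters. Keeping only the factor of $\Cl_i$ and choosing $t=s\theta^2/(2|A|)$, we obtain
\begin{equation}
\P(|\Cl_i\cap A|\ge s)\le2e^{-\theta^2s^2/(2|A|)}.
\label{fill}
\end{equation}

\subsection{A connected set fills a thin tube}

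In this subsection distances are Euclidean. Fix $\beta\in(0,1/2]$. Choose integers $k_0$ and $k_1$ with $\beta2^{k_0}\ge1$ and $k_1=k_0+\lceil\beta^{-2}\rceil$. Let $n$ be a positive multiple of $2^{k_1}$, and suppose that $|\Cl_i|>n$.

Traverse a spanning tree of $\Cl_i$ depth-first, starting from $i$. Let $\gamma(0),\dots,\gamma(n)$ be the beginning of this walk, lifted to $\mathbb Z^2$ in the periodic case. Each pixel is visited at most four times during $0\le t<n$.

Let $\gamma_k$ be the linear interpolation of $\gamma$ between the times that are multiples of $2^k$. Put $\Delta_k(t)=\gamma_k(t+1)-\gamma_k(t)$, and let $\|\cdot\|$ be the root mean square over $0\le t<n$. The function $\Delta_k$ is the average of $\Delta_0$ over dyadic intervals of length $2^k$. So the differences $\Delta_j-\Delta_{j+1}$ are orthogonal, and $e_j=\|\Delta_j-\Delta_{j+1}\|$ satisfies $\sum_{j<k_1}e_j^2\le\|\Delta_0\|^2=1$.

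On a dyadic interval of length $2^{j+1}$, the function $\gamma_j-\gamma_{j+1}$ vanishes at both ends and has opposite constant slopes on the two halves. Hence $\|\gamma_j-\gamma_{j+1}\|\le2^je_j$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}
\sum_{k\le k_1}4^{-k}\|\gamma-\gamma_k\|^2\le\sum_{k\le k_1}\Big(\sum_{j<k}2^{j-k}e_j\Big)^2\le\sum_{k\le k_1}\sum_{j<k}2^{j-k}e_j^2\le1 .
\end{equation}
Thus some $k\in[k_0,k_1]$ has $\|\gamma-\gamma_k\|\le\beta r$, where $r=2^k$. For at least $3n/4$ of the times, $|\gamma(t)-\gamma_k(t)|\le2\beta r$.

Move each vertex of the polygon $\gamma_k$ to a nearest point of the grid $i+\beta r\mathbb Z^2$. The new polygon starts at $i$ and has $n/r$ sides, each of length at most $2r$. There are at most $(5/\beta)^{2n/r}$ such polygons. Let $A$ be the set of lattice sites within distance $3\beta r$ of the new polygon, projected back in the periodic case. Since $\beta r\ge1$, each side contributes no more sites than the area of its $4\beta r$-neighbourhood, which is at most $42\beta r^2$. Hence
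\begin{equation}
|A|\le42\beta nr,\qquad |\Cl_i\cap A|\ge3n/16 .
\end{equation}

Summing (\ref{fill}) over all scales and polygons gives
\begin{equation}
\P(|\Cl_i|>n)\le2\sum_{k=k_0}^{k_1}\exp\left\{-\frac{n}{2^k}\left[\frac{\theta^2}{2400\,\beta}-2\ln\frac5\beta\right]\right\}.
\end{equation}
Choose $\beta$, depending only on $\theta$, so that the square bracket is at least $1$. The right side is then at most $2(k_1+1)e^{-n/2^{k_1}}$. Rounding an arbitrary $n$ down to a multiple of $2^{k_1}$ changes only the prefactor. Neither the value of $J$ nor the boundary condition entered the constants, so Lemma \ref{tail} follows.

\end{document}
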